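# Greedy Clustering with an Exact Outlier Budget in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for clustering with $z$ outliers discard more than $z$ points or open more than $k$ centers. This is usually justified by an $\Omega(z^2)$ lower bound on distance queries. We show that neither concession is needed in graphs or in Euclidean space. For $k$-center, $k$-median and $k$-means on a weighted graph, we obtain constant factor approximations with $k$ centers and exactly $z$ outliers in near-linear time, for all $k$ and $z$. For $n$ points in $\mathbb R^D$, this gives an $O(1/\varepsilon)$ approximation to $k$-means with outliers in time $\widetilde O(nD+n^{1+\varepsilon})$. The main tool is a greedy ordering of the centers. Let each point have its own non-increasing score of its distance to the solution. Then every prefix of the ordering scores at least as much as the best set of its size, once its distances are divided by an absolute constant.

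## 1 Introduction

Furthest point traversal [12] and $k$-means++ [2] are simple and fast, but a few distant points can mislead them. Bhaskara, Vadgama and Xu [5] made both methods robust by limiting the probability of choosing any one point. Their algorithms take $\widetilde O(nk)$ time and, with $k$ centers, discard $O(z\log k)$ points when the optimum discards $z$. Grunau and Rozhoň [14] reduced this to $(1+\varepsilon)z$ for $k$-means, with approximation ratio $O(1/\varepsilon)$.

Algorithms that respect both budgets are slower. For $k$-center, a greedy algorithm gives ratio 3 [7] and linear programming gives ratio 2 [6]. Chen [8] gave the first constant for $k$-median. Iterative rounding gives $6.994+\varepsilon$ for $k$-median and $53.002+\varepsilon$ for $k$-means [15, 20], and a recent preprint obtains $9+\varepsilon$ for $k$-means combinatorially [23]. All of these work in general metrics, where an exact outlier budget forces $\Omega(z^2)$ distance queries [14].

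Without outliers, one can do much better than the query model allows. Constant factors are possible in near-linear time on graphs [22], and in time $n^{1+\varepsilon}$ in Euclidean space [10, 19]. With outliers, the recent near-linear time graph algorithms of [11] for $k$-center still have bi-criteria guarantees. To our knowledge, for general $k$ and $z$, no subquadratic constant factor algorithm with exact budgets was known for any of the three objectives, either in sparse graphs or in high dimension.

**Problem formulation.** We are given a connected undirected graph with $m$ edges, and a multiset $X$ of $n$ points located at its vertices. Edge lengths are at least 1, and the shortest path distance $d$ is at most $\Delta$. We are also given a set $F$ of vertices allowed as centers, and integers $1\le k\le |F|$ and $0\le z<n$. Write $h=n-z$. For a fixed integer $p\ge1$, define

$$\mathrm{cost}(S)=\min_{Y\subseteq X,\ |Y|=h}\ \sum_{x\in Y}d(x,S)^p,\qquad \mathrm{OPT}=\min_{S\subseteq F,\ |S|=k}\mathrm{cost}(S).$$

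The cases $p=1,2$ are $k$-median and $k$-means. For $k$-center, the sum is replaced by $\max_{x\in Y}d(x,S)$.

**Definition 1.** *A true $\alpha$-approximation is a set of at most $k$ allowed centers whose cost, with exactly $z$ points discarded, is at most $\alpha\cdot\mathrm{OPT}$.*

Running times count arithmetic operations, and $\widetilde O$ hides factors polylogarithmic in $mn\Delta$. Our algorithms are randomized, and their guarantees hold with high probability.

### 1.1 Our results

**$k$-center clustering.** We begin with the simplest objective.

**Theorem 1.1.** *For $\varepsilon\in(0,1]$, a true $(17+\varepsilon)$-approximation for $k$-center with outliers can be found in time $\widetilde O((m+n)/\varepsilon^2)$.*

**$k$-means and $k$-median clustering.** The following is our main result.

**Theorem 1.2.** *For every fixed integer $p\ge1$, a true $O(1)$-approximation can be found in time $\widetilde O(m+n)$.*

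A sparse spanner transfers both theorems to Euclidean space. There $\Delta$ denotes the ratio of the largest to the smallest nonzero distance.

**Theorem 1.3.** *Fix $\varepsilon\in(0,1]$. For $n$ points in $\mathbb R^D$, with centers allowed anywhere, time $\widetilde O(nD+n^{1+\varepsilon})$ suffices for a true $O(1/\varepsilon)$-approximation for $k$-means, and a true $O(1/\sqrt\varepsilon)$-approximation for $k$-median and $k$-center.*

**Remark – the exponent.** For $k=1$ and $z=n-2$, the Euclidean problem is closest pair. A constant factor in time $\widetilde O(nD)$ would therefore give the same for high-dimensional closest pair, which to our knowledge is open.

**A greedy ordering.** Theorem 1.2 rests on a more general statement.

**Theorem 1.4.** *Let $c=770$. Give each $x\in X$ a non-increasing score $u_x:[0,\infty)\to[0,\infty)$. In time $\widetilde O(m+n)$ we can order $F$ so that, for every $k\ge1$, the set $S_k$ of the first $k$ vertices satisfies*

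$$\sum_{x\in X}u_x\big(d(x,S_k)/c\big)\ \ge\ \max_{O\subseteq F,\ |O|=k}\ \sum_{x\in X}u_x\big(d(x,O)\big).$$

The algorithm evaluates $u_x$ only at 0 and at the powers of two in $[2^{-9},\Delta]$. We assume that these values are, after a common scaling, integers with $O(\log(n\Delta))$ bits.

No factor is lost in the score itself. When every $u_x$ is the indicator of $[0,r]$, this is the guarantee of the greedy algorithm of [7], with a larger constant. Linear scores give the online median guarantee of Mettu and Plaxton [21]. Individual radii, weights, penalties and bounded robust losses are covered as well. Related guarantees for a single $k$ were obtained by LP rounding in [4, 17].

### 1.2 Overview of techniques

An exact outlier budget seems to require exact ball sizes, whereas sampling only estimates them. We move the error into the radius. If a ball grows substantially when enlarged, an estimate already lies between the two sizes. Disjoint balls that do not grow still overlap little after enlargement, so we can afford to count them exactly.

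For Theorem 1.4, we choose each center by descending through balls of decreasing radii, as in [21]. As in [10], values are computed only once. The descent maximizes the total weight of a whole chain of balls, which permits an exchange argument without loss. Such chains also appear in the LP rounding of [4].

For $k$-means, we start from the thresholded objective of [5, 7] and raise the threshold geometrically, as Chen does [8]. At some stage, one solution serves too few points and the next serves enough. We merge them using a pairing in the style of Jain and Vazirani [18]. Krishnaswamy, Li and Sandeep [20] identified two obstacles to such a step: closing one center can be expensive, and so can filling a new one. They use radius bounds and bounds on cluster costs, obtained by enumeration and enforced in a linear program. We replace these with a threshold for each point and a filter on the centers, both computed from ball counts.

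## 2 Warm-up: $k$-center with exactly $z$ outliers

**Notation.** Let $B(v,r)=\{x\in X:d(x,v)\le r\}$, and define $B(S,r)$ likewise for a set $S$. Write $t_+=\max(t,0)$.

We use two subroutines throughout the paper. The first has the form of approximate range counting [3].

**Lemma 1.** *Given $r>0$ and nonnegative integer weights $w$ on $X$ with $O(\log(n\Delta))$ bits, in time $\widetilde O(m+n)$ we can compute, for every vertex $v$, a number $N(v)$ with*

$$w(B(v,r))\le N(v)\le w(B(v,7r)).$$

The second is due to Górkiewicz and Karczmarz [13]. We include a proof in Section A.2.

**Lemma 2.** *Let $\varepsilon\in(0,1]$. While vertices are inserted into an initially empty set $S$, we can deterministically maintain labels $\tilde d(v)$ and witnesses $\sigma(v)\in S$ for all vertices, with*

$$d(v,\sigma(v))\le\tilde d(v)\le(1+\varepsilon)\,d(v,S).$$

*The total time is $\widetilde O(m/\varepsilon)$. While $S$ is empty, all labels are $\infty$.*

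---

**Algorithm 1** $k$-center with outliers

**Input:** the instance, an accuracy $\varepsilon$, and a radius $r$

1. Compute $N$ by Lemma 1, with unit weights. Set $S=\emptyset$.
2. Scan $v\in F$ in non-increasing order of $N(v)$. Add $v$ to $S$ if $\tilde d(v)>16(1+\varepsilon)r$.
3. Return $S$ when $|S|=k$ or the scan ends.

---

We first deduce the theorem, and then prove Lemma 1.

*Proof of Theorem 1.1.* Call a point covered if it is within $(17+16\varepsilon)r$ of $S$. We claim that at least $|B(O,r)|$ points are covered, for every $O\subseteq F$ of size $k$.

If $o\in O$ was scanned, then all of $B(o,r)$ is covered. So assume $|S|=k$, and let $\lambda$ be the value of $N$ at the last chosen center. An unscanned $o$ has $|B(o,r)|\le\lambda$. Thus each ball $B(o,r)$ has at most $\lambda$ uncovered points.

Suppose $j$ chosen centers are within $8r$ of $O$. Chosen centers are more than $16r$ apart, so these are close to $j$ distinct members of $O$, whose balls are fully covered. Hence at most $(k-j)\lambda$ points of $B(O,r)$ are uncovered. The $7r$-balls of the other $k-j$ chosen centers are disjoint, avoid $B(O,r)$, and contain at least $\lambda$ points each. This proves the claim.

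Run the algorithm for every power of $1+\varepsilon$ in $[1,2\Delta]$, and for $r=1/40$ to handle $\mathrm{OPT}=0$. Return the best solution, and rescale $\varepsilon$. $\square$

*Proof of Lemma 1.* By sampling, as in Cohen [9], we obtain estimates

$$w(B(v,t))\le e_t(v)\le4\,w(B(v,t))\tag{1}$$

for all $v$ and for $t\in\{r,7r\}$ (see Section A.1). If $e_{7r}(v)\ge4e_r(v)$, then $N(v)=e_r(v)$ is a valid answer. Call the other vertices *flat*. They satisfy

$$w(B(v,7r))<16\,w(B(v,r)).\tag{2}$$

While some flat vertex $y$ has no answer, call $y$ a root and run Dijkstra's algorithm from it up to distance $3r$. Give the exact answer $w(B(y,3r))$ to every unanswered flat $v$ with $d(v,y)\le2r$. This is valid because $B(v,r)\subseteq B(y,3r)\subseteq B(v,5r)$.

Roots are more than $2r$ apart, so their $r$-balls are disjoint. Suppose a vertex is reached from $j$ roots, and let $y$ be the one whose $r$-ball is lightest. All $j$ of these balls lie in $B(y,7r)$, so (2) gives $j<16$. Every edge is therefore examined $O(1)$ times. $\square$

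## 3 One ordering for all $k$ via greedy descent

**Notation.** Let $r_i=2^{i-9}$ for $0\le i\le L$, where $L$ is least with $r_L\ge\Delta$, and put $r_{-1}=0$. An *item* is a pair $(i,x)$ with $x\in X$. Its weight is

$$w_i(x)=u_x(r_{i-1})-u_x(r_i)\quad(i<L),\qquad w_L(x)=u_x(r_{L-1}).$$

A set $O$ *hits* $(i,x)$ if $d(x,O)\le r_i$. A set $S$ *covers* it if $d(x,S)\le385r_i$. Let $N_i$ be the output of Lemma 1 for $w_i$ and $r_i$. In this section, Lemma 2 is used with $\varepsilon=1$.

For $v\in F$, define potentials $\Phi_{-1}(v)=0$, $\Phi_0(v)=N_0(v)$, and

$$\Phi_i(v)=N_i(v)+\Phi_{i-1}(\pi_i(v))\qquad(i\ge1).$$

Here $\pi_i(v)\in F$ is within $16r_i$ of $v$ and satisfies

$$\Phi_{i-1}(\pi_i(v))\ge\Phi_{i-1}(v')\quad\text{for all }v'\in F\text{ with }d(v,v')\le8r_i.\tag{3}$$

To compute $\pi_i$, insert $F$ into a fresh copy of the structure of Lemma 2, in non-increasing order of $\Phi_{i-1}$. Let $\pi_i(v)$ be the witness of $v$ after the first insertion that leaves $\tilde d(v)\le16r_i$. This happens no later than the insertion of any $v'$ in (3).

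Taking $v'=v$ in (3) shows that

$$\Phi_i(v)\ge\Phi_{i-1}(v)\qquad\text{and}\qquad\Phi_i(v)\ge\sum_{j\le i}w_j(B(v,r_j)).\tag{4}$$

The *chain* of a pair $(\ell,v)$ is given by $v_\ell=v$ and $v_{i-1}=\pi_i(v_i)$, and it ends at $v_0$. Summing the step lengths gives

$$d(v_i,v_j)\le32(r_i-r_j)\qquad(0\le j\le i\le\ell).\tag{5}$$

---

**Algorithm 2** Greedy descent

**Input:** the graph, $X$, $F$, and the scores $u_x$

1. Compute all $N_i$, $\pi_i$ and $\Phi_i$. Set $S=\emptyset$.
2. Scan the pairs $(\ell,v)$, with $0\le\ell\le L$ and $v\in F$, in non-increasing order of $\Phi_\ell(v)$.
3. Whenever $\tilde d(v)>384r_\ell$, append the end of the chain of $(\ell,v)$ to $S$.

---

**Observation 1.** *If $(\ell,v)$ is selected, then $v$ is more than $192r_\ell$ from all earlier centers. After any pair $(\ell,v)$ is scanned, $d(v,S)\le384r_\ell$.*

By (5), no vertex is appended twice. Since $384r_0<1$, all of $F$ is eventually appended. The main lemma is the following.

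**Lemma 3.** *For every $O\subseteq F$ of size $k$, the weight covered by $S_k$ is at least the weight hit by $O$.*

*Proof of Theorem 1.4.* The items of $x$ at levels $i,\dots,L$ have total weight $u_x(r_{i-1})$.

If $i$ is the lowest level at which $O$ hits an item of $x$, then $d(x,O)\ge r_{i-1}$. So the hit items of $x$ weigh at least $u_x(d(x,O))$.

If $i$ is the lowest level covered by $S_k$, then $d(x,S_k)/770\le r_{i-1}$. For $i=0$ this holds because $385r_0<1$. So the covered items of $x$ weigh at most $u_x(d(x,S_k)/770)$.

Now sum over $x$ and apply Lemma 3. The running time is that of sorting and $O(L)$ uses of Lemmas 1 and 2. $\square$

*Proof of Lemma 3.* Let the $t$th selected pair have level $\ell_t$ and chain $(v^t_i)$, ending at $s_t$. Let $\lambda$ be the potential of the $k$th selected pair. We compare the weight that is hit but not covered with the weight that is covered but not hit.

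*Weight lost.* For $o\in O$, let $i(o)$ be the largest level $i\geq0$ with $d(o,S_k)>384r_i$, or $-1$ if there is none. Put $\mu(o)=\Phi_{i(o)}(o)$. Items hit by $o$ above level $i(o)$ are covered. By (4), the uncovered items hit by $o$ weigh at most $\mu(o)$. If $i(o)\ge0$, then $(i(o),o)$ was still unscanned when $s_k$ was added, by Observation 1. Hence $\mu(o)\le\lambda$ in all cases.

*Weight gained.* For $t\le k$, let

$$I_t=\{(i,x):\ i\le\ell_t,\ d(x,v_i^t)\le7r_i\}.$$

Its weight is at least the potential of the $t$th selected pair, and so at least $\lambda$. By (5), an item $(i,x)\in I_t$ has $d(x,s_t)\le39r_i$, so it is covered.

The sets $I_t$ are disjoint. Indeed, an item shared by $I_t$ and $I_{t'}$, with $t<t'$, would put the top of chain $t'$ within $(32+39)r_{\ell_{t'}}$ of $s_t$. This contradicts Observation 1.

Let $b_t$ be the weight of the items of $I_t$ that $O$ does not hit. It suffices to prove

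$$\sum_{t\le k}b_t\ge\sum_{o\in O}\mu(o).\tag{6}$$

*Charging.* Call $t$ *poor* if $b_t<\lambda$. Then some item of $I_t$ is hit, so $d(v^t_i,O)\le8r_i$ for some $i\le\ell_t$. Let $i_t$ be the lowest such level, and let $o_t\in O$ be nearest to $v^t_{i_t}$. No item of $I_t$ below level $i_t$ is hit. Therefore, by (3),

$$b_t\ge\sum_{j<i_t}N_j(v^t_j)\ge\Phi_{i_t-1}(o_t).\tag{7}$$

Also $d(o_t,s_t)\le40r_{i_t}$, so $i(o_t)<i_t$. By (4) and (7), $b_t\ge\mu(o_t)$.

We claim that distinct poor indices have distinct $o_t$. Suppose $t<t'$ are poor and $o_t=o_{t'}=o$. Let $(\ell,v)$ be the $t'$th selected pair. By (5),

$$d(v,o)\le32(r_\ell-r_{i_{t'}})+8r_{i_{t'}}\le32r_\ell.$$

Observation 1 gives $192r_\ell<d(v,s_t)\le32r_\ell+40r_{i_t}$, and hence $i_t\ge\ell+3$. Since $d(v,o)\le8r_{\ell+2}$, equations (3), (4) and (7) give

$$b_t\ge\Phi_{\ell+2}(o)\ge\Phi_{\ell+1}(v)\ge\Phi_\ell(v)\ge\lambda.$$

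This contradicts $t$ being poor, and proves the claim.

Each poor $t$ now pays for its own $o_t$. The remaining indices and the remaining members of $O$ are equal in number, and for them $b_t\ge\lambda\ge\mu(o)$. This proves (6). $\square$

## 4 $k$-means via pointwise thresholds

If $\mathrm{OPT}=0$, the $k$ allowed vertices holding the most points are optimal. Otherwise $1\le\mathrm{OPT}\le n\Delta^p$. We try all powers of two $U\in[1,2n\Delta^p]$, evaluate each resulting solution by one shortest path computation, and keep the best. So assume $0<\mathrm{OPT}\le U\le2\,\mathrm{OPT}$, and put $U'=4^pU$. Hidden constants depend only on $p$.

**Notation.** Let $O$ be an optimal set of $k$ centers. An *assignment* is a vector $f\in[0,1]^X$. Its *mass* is $\sum_xf_x$, and its *cost to $S$* is $\sum_xf_x\,d(x,S)^p$.

**Observation 2.** *If an assignment has mass at least $h$, then its cost to $S$ is at least $\mathrm{cost}(S)$.*

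For each power of two $r\in[1/(8n),4n\Delta]$, let $N_r$ be the output of Lemma 1 with unit weights. Following [21], define

$$\rho(v)=\min\{t>0:\ |B(v,t)|\,t^p\ge U\}.$$

By the triangle inequality, $\rho(v)\le\rho(v')+d(v,v')$. For $x\in X$ we have $1/n\le\rho(x)\le2n\Delta$. Take the least of the above radii $r$ with $N_r(x)r^p\ge U$. It satisfies $\rho(x)/7\le r\le2\rho(x)$. The *threshold* of $x$ is $\tau_x=64r$, so

$$8\rho(x)\le\tau_x\le128\rho(x).\tag{8}$$

A point at distance $t$ may be served only to the extent $y_x(t)=\min(1,(\tau_x/t)^p)$, where $y_x(0)=1$. For a radius $R$, we use the scores

$$u^R_x(t)=y_x(t)\,(R^p-t^p)_+.$$

They are non-increasing. When $R$ is a power of two in the range used below, they meet the precision assumption of Theorem 1.4.

Given $S$ and $R$, put $t_x=d(x,S)/c$. Define an assignment $f$ and *payments* $q$ by

$$f_x=y_x(t_x),\qquad q_x=f_xt_x^p=\min(t_x,\tau_x)^p\qquad\text{if }t_x<R,\tag{9}$$

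and $f_x=q_x=0$ otherwise. Write $\mathrm{mass}_R(S)=\sum_xf_x$ and $\mathrm{pay}_R(S)=\sum_xq_x$. The cost of $f$ to $S$ is $c^p\,\mathrm{pay}_R(S)$, and

$$\sum_xu_x^R(t_x)=R^p\,\mathrm{mass}_R(S)-\mathrm{pay}_R(S).\tag{10}$$

Finally, a vertex $v$ *supports* a number $\kappa\le n$ if

$$\sum_r r^p\,(\kappa-N_r(v))_+\le2U',\tag{11}$$

where $r$ ranges over the radii for which $N_r$ was computed.

**Observation 3.** *Suppose $v$ supports $\kappa$ and $0\le\mu\le\kappa$. Placing mass $\mu$ on the points nearest to $v$, at most one unit per point, has cost $O(U)$ to $v$.*

Indeed, the mass placed beyond distance $7r$ is at most $(\kappa-N_r(v))_+$. Every nonzero distance lies in some interval $(7r,14r]$, so the cost is at most $14^p\cdot2U'$.

---

**Algorithm 3** Clustering with exact budgets

**Input:** the instance and a guess $U$

1. Compute the counts $N_r$ and thresholds $\tau_x$. Set $F_R=F$ for $R=2^{-10}$.
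2. For $R=2^{-10},2^{-9},\dots$, up to the first power of two that is at least $\Delta$:
   - Order $F_R$ by Algorithm 2 with scores $u^R$. Abandon the guess if $|F_R|<k$.
   - Let $A_R$ be the first $k$ vertices and $A_R^-$ the first $k-1$.
   - Set $\kappa_R=h-\mathrm{mass}_R(A_R^-)-U'/R^p$.
   - Let $F_{2R}$ be the vertices of $F$ that support $\kappa_R$.
3. Take the largest $R$ with $\mathrm{mass}_R(A_R)<h$, and return the set given by Lemma 5.

---

The analysis has two parts.

**Lemma 4.** *At every stage, $O\subseteq F_R$ and*

$$\mathrm{pay}_R(A_R)\le U'+R^p\big(\mathrm{mass}_R(A_R)-h\big).$$

**Lemma 5.** *Suppose $\mathrm{mass}_R(A_R)<h$, and either $R\ge\Delta$ or $\mathrm{mass}_{2R}(A_{2R})\ge h$. Then in time $\widetilde O(m+n)$ we can find at most $k$ centers in $F$ of cost $O(U)$.*

*Proof of Theorem 1.2.* By Lemma 4, the correct guess is not abandoned. At the first stage $cR<1$, so (9) serves only points at distance zero. Its mass is then less than $h$, because $\mathrm{OPT}>0$. Thus the radius in step 3 exists, and Lemma 5 gives cost $O(\mathrm{OPT})$. There are $O(\log(n\Delta))$ guesses, each with $O(1+\log\Delta)$ stages, and every stage takes time $\widetilde O(m+n)$. $\square$

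### 4.1 Comparison with the optimum

We first need to know that the thresholds do little harm to $O$.

**Lemma 6.** *There is an assignment $f^*$ of mass $h$, with cost at most $U'$ to $O$, such that $f^*_x\le y_x(d(x,O))$ for all $x$.*

*Proof of Lemma 4.* Send each point to a nearest center of $O$. Let $\kappa^*$ be the least $f^*$-mass received by one of the $k$ centers. Assume inductively that $O\subseteq F_R$. By Lemma 6,

$$\sum_xu^R_x(d(x,O))\ge\sum_xf_x^*\big(R^p-d(x,O)^p\big)\ge R^ph-U'.$$

Theorem 1.4 and (10) now give the stated inequality.

Next, delete from $O$ a center receiving mass $\kappa^*$, and delete its points from $f^*$. The same argument with $k-1$ centers gives

$$R^p\,\mathrm{mass}_R(A_R^-)\ge R^p(h-\kappa^*)-U'.$$

This is also true for $k=1$, when $\kappa^*=h$. Hence $\kappa_R\le\kappa^*$.

So for $o\in O$, the quantity $(\kappa_R-N_r(o))_+$ is at most the mass that $o$ receives from beyond distance $r$. Over powers of two, $\sum_{r<t}r^p\le2t^p$. The left side of (11) is therefore at most twice the cost of $f^*$. Thus $O\subseteq F_{2R}$. $\square$

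*Proof of Lemma 6.* Let $I$ be the $h$ points nearest to $O$, and let $t$ be the largest of their distances. Call $x\in I$ a *violator* if $d(x,O)>8\rho(x)$. If there is none, the indicator of $I$ works, by (8).

Let $x$ be any violator. The ball $B(x,\rho(x))$ has at least $U/\rho(x)^p$ points, all more than $7\rho(x)$ from $O$. They cannot all belong to $I$, whose cost is at most $U$. Hence $t\le d(x,O)+\rho(x)$, which gives

$$8t/9<d(x,O)\le t.$$

In particular, $I'=\{x'\in I:d(x',O)\le t/2\}$ contains no violator. Also $|I\setminus I'|\le U(2/t)^p$.

Start at a violator $v=x$. While $B(v,\rho(v))$ contains a point $v'$ with $\rho(v')<\rho(v)/2$, move to $v'$. At the final $v$, let $K=B(v,\rho(v))$. Every point of $K$ is within $2\rho(x)<d(x,O)/4$ of $x$, so its distance to $O$ lies in $(t/2,2t)$. Thus $K$ is disjoint from $I'$.

Set $f^*=1$ on $I'$, $f^*=|I\setminus I'|/|K|$ on $K$, and $f^*=0$ elsewhere. The mass is $h$. Each moved unit has its distance multiplied by at most 4, so the cost is at most $4^pU$.

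Since $|K|\ge U/\rho(v)^p$, the value on $K$ is at most $(2\rho(v)/t)^p$. This is less than 1, because $\rho(v)<t/8$. For $x'\in K$ we have $\tau_{x'}\ge8\rho(x')\ge4\rho(v)$ and $d(x',O)\le2t$. Hence $f^*_{x'}\le y_{x'}(d(x',O))$. $\square$

### 4.2 Meeting both budgets

*Proof of Lemma 5.* Write $A=A_R$, and let $f,q$ be given by (9). Let $\gamma=h-\mathrm{mass}_R(A)>0$ be the missing mass. Lemma 4 says that

$$\mathrm{pay}_R(A)+\gamma R^p\le U'.\tag{12}$$

Let $a(x)$ be a nearest center of $A$ to $x$. We first show that, for every $a\in A$,

$$\sum_{x:\ a(x)=a,\ f_x>0}\tau_x^p=O(U).\tag{13}$$

Terms with $d(x,a)\ge c\tau_x$ equal $q_x$, so they total at most $U'$. Let $Y$ be the set of remaining points in the sum, and assume it is nonempty. Then $\Gamma:=\sum_{x\in Y}d(x,a)^p=c^p\sum_{x\in Y}q_x=O(U)$. Define $t$ by $t^p=2(U+\Gamma)/|Y|$. By Markov's inequality, at least half of $Y$ is within $t$ of $a$, so $\rho(a)\le t$. Therefore

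$$\sum_{x\in Y}\rho(x)^p\le\sum_{x\in Y}\big(t+d(x,a)\big)^p=O(U),$$

and (13) follows from (8).

**Case 1: $|B(A,5cR)|\ge h$.** The assignment $f$ is supported in $B(A,5cR)$, so there is room there for additional mass $\gamma$. This mass costs at most $\gamma(5cR)^p$. By (12) and Observation 2, $\mathrm{cost}(A)=O(U)$, and we return $A$.

Case 1 always applies when $R\ge\Delta$. Assume from now on that it does not apply. Write $A'=A_{2R}$, and let $f',q'$ be given by (9) for $A'$ and radius $2R$. Let $b(x)$ be a nearest center of $A'$ to $x$. Put $M=\sum_x(f'_x-f_x)$. Then $M\ge\gamma$, and Lemma 4 gives

$$\sum_xq'_x\le U'+(2R)^pM.\tag{14}$$

*Pairing the centers.* Treat $A$ and $A'$ as disjoint copies. Each $a\in A$ points to a nearest member of $A'$. Each $b\in A'$ that is pointed to is paired with the closest center pointing to it. The remaining centers are paired arbitrarily.

For every $a\in A$, both members of some pair lie within $2d(a,A')$ of $a$. So if $H$ contains one member of each pair, then for every $x$,

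$$d(x,H)\le d(x,A)+2d(a(x),A')\le5\max\big(d(x,A),d(x,A')\big).$$

It follows that

$$\min(f_x,f'_x)\,d(x,H)^p\le(5c)^p(q_x+q'_x).\tag{15}$$

For a pair $e=(a,b)$, define

$$\mathrm{loss}(e)=\sum_{a(x)=a}(f_x-f'_x)_+,\qquad\mathrm{gain}(e)=\sum_{b(x)=b}(f'_x-f_x)_+,$$

$$g(e)=\mathrm{gain}(e)-\mathrm{loss}(e),\qquad\mathrm{price}(e)=\sum_{a(x)=a\ \text{or}\ b(x)=b}q'_x.$$

Then $\sum_eg(e)=M$ and $\sum_e\mathrm{price}(e)\le2\sum_xq'_x$.

**Case 2: $g(e)<\gamma$ for every pair.** Go through the pairs with $g(e)>0$, closing a batch whenever its total $g$ reaches $\gamma$. This yields $J\ge1$ batches, each with total in $[\gamma,2\gamma)$, and a remainder below $\gamma$. Thus $M\le3J\gamma$. Let $E$ be the batch of least total price. By (12) and (14),

$$\sum_{e\in E}\mathrm{price}(e)\le\frac{6\gamma}{M}\big(U'+(2R)^pM\big)=O(U).$$

Obtain $H$ from $A$ by replacing $a$ with $b$ for each $(a,b)\in E$. Assign to $x$ the sum of the following amounts:

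- $\min(f_x,f'_x)$;
- $(f_x-f'_x)_+$, if the pair of $a(x)$ is not in $E$;
- $(f'_x-f_x)_+$, if the pair of $b(x)$ is in $E$.

Each point gets at most 1, and the total mass is $h-\gamma+\sum_{e\in E}g(e)\ge h$.

If neither of the two pairs is in $E$, then $x$ gets $f_x$ and costs at most $c^pq_x$. Otherwise, the three amounts cost at most $(5c)^p(q_x+q'_x)$, $c^pq_x$ and $c^pq'_x$ respectively, and $q'_x$ is counted in the price of $E$. Hence $\mathrm{cost}(H)=O(U)$.

**Case 3: some pair $e=(a,b)$ has $g(e)\ge\gamma$.** Let $K=B(b,2cR)$. Every point contributing to $\mathrm{gain}(e)$ lies in $K$, so

$$\sum_{x\in K}(1-f_x)\ge\mathrm{gain}(e)\ge\gamma+\mathrm{loss}(e).\tag{16}$$

Since Case 1 fails, the sum of $1-f_x$ over $B(A,5cR)$ is less than $\gamma$. So some point of $K$ is more than $5cR$ from $A$. All of $K$ is then more than $cR$ from $A$, and $f$ vanishes on $K$.

We will open $b$. There are two ways to make room for it.

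(i) Replace $a$ by $b$. Keep $f_x$ when $a(x)\ne a$, and use $\min(f_x,f'_x)$ when $a(x)=a$. The missing mass is $\gamma+\mathrm{loss}(e)$. Since $q_x,q'_x\le\tau_x^p$, the cost is $O(U)$ by (12), (13) and (15).

(ii) Replace the last center of $A$ by $b$, and use the assignment (9) of $A_R^-$ with radius $R$. The missing mass is $\kappa_R+U'/R^p$, by the definition of $\kappa_R$. A payment changes only if $a(x)$ is the removed center and $f_x>0$, and it stays at most $\tau_x^p$. The cost is $O(U)$ by (12) and (13).

Both assignments are at most $f$ pointwise, so both vanish on $K$. Choose the one with the smaller missing mass, and call that mass $\mu$. Then $\mu\le|K|$ by (16), and $\mu\le\kappa_R+U'/R^p$.

Place mass $\mu$ on the points nearest to $b$. These lie in $K$, so we obtain an assignment of mass $h$. Since $b\in F_{2R}$, it supports $\kappa_R$, and the first $\min(\mu,(\kappa_R)_+)$ units cost $O(U)$ by Observation 3. At most $U'/R^p$ units remain, each costing at most $(2cR)^p$. The total cost is $O(U)$.

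All three cases need only $O(1)$ multi-source shortest path computations and $O(m+n)$ further work. $\square$

## 5 Conclusion

In graphs and in Euclidean space, both budgets of clustering with outliers can be met in nearly the time known for constant factor clustering without outliers. Our constants are very large for $k$-means, and we have not optimized them or run experiments. It remains open whether the optimal factor 2 for $k$-center can be approached in near-linear time with exactly $z$ outliers.

## A Supplementary Material

### A.1 Estimating the weight of a ball

We prove (1). Let $W\ge1$ be the total weight. For $\theta=1,1/2,1/4,\dots$, down to the first value at most $1/(2W)$, sample each $x$ independently with probability $\min(1,\theta w(x))$. One multi-source shortest path computation finds all balls $B=B(v,t)$ that meet the sample.

A ball meets the sample with probability at least $1-1/e$ if $\theta w(B)\ge1$, and at most $1/2$ if $\theta w(B)\le1/2$. Repeat $O(\log(mn\Delta))$ times, and say that $\theta$ passes for $B$ if at least a $0.56$ fraction of the samples meet $B$. By Hoeffding's inequality and a union bound, with high probability every $\theta$ of the first kind passes and every $\theta$ of the second kind fails.

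If no $\theta$ passes, then $w(B)=0$ and we output 0. Otherwise the least passing $\theta$ satisfies $1/2<\theta w(B)<2$, and we output $2/\theta$.

### A.2 Distances to a growing set

*Proof of Lemma 2.* The argument follows the approach of [13]. Choose $\xi$ so that $(1+\xi)^{1+\log_2(m+1)}=1+\varepsilon$. For $t\ge1$, let $t^\circ$ be $t$ with its lowest 1-bit cleared.

When the $t$th vertex $s$ is inserted, set $\tilde d(s)=0$ and $\sigma(s)=s$. Start Dijkstra's algorithm with a queue holding $s$ and all vertices queued during insertions $t^\circ+1,\dots,t-1$, keyed by their labels. When $v$ is extracted, treat each edge $vv'$ of length $l$ as follows.

- If $v'$ is in the queue, relax the edge as usual.
- If $v'$ has not been queued during this insertion, relax the edge and queue $v'$ only if $\tilde d(v')>(1+\xi)(\tilde d(v)+l)$.

A successful relaxation also copies the witness, so $d(v,\sigma(v))\le\tilde d(v)$ always holds. Let $T_t$ be the set of vertices queued during insertion $t$. Labels only decrease, and only inside $T_t$.

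*Accuracy.* At the end of the insertion, an edge $vv'$ with $v\in T_t$ satisfies

$$\tilde d(v')\le\begin{cases}\tilde d(v)+l&\text{if }v'\in T_t,\\(1+\xi)(\tilde d(v)+l)&\text{otherwise.}\end{cases}\tag{17}$$

Labels are extracted in non-decreasing order, so the only case to check is that $v'$ is first queued after $v$ has been processed. Its label was then at most $(1+\xi)(\tilde d(v)+l)$, and it drops by a factor of more than $1+\xi$ on entering the queue.

Let $\beta(t)$ be the number of 1-bits of $t$. We claim that after insertion $t$, all vertices $v,v'$ satisfy

$$\tilde d(v')\le(1+\xi)^{\beta(t)}\big(\tilde d(v)+d(v,v')\big).$$

This is trivial for $t=0$. If $v\notin T_t$, its label has not changed since insertion $t^\circ$. By induction, the claim then holds with exponent $\beta(t^\circ)=\beta(t)-1$.

If $v\in T_t$, follow a shortest path to $v'$. If it stays in $T_t$, apply (17) along it. Otherwise its first vertex $v''$ outside $T_t$ has $\tilde d(v'')\le(1+\xi)(\tilde d(v)+d(v,v''))$, and we apply the previous case to $v''$. This proves the claim. Taking $v\in S$ gives the stated accuracy.

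*Time.* A vertex enters a queue afresh, as a source or through a large drop in its label, $O((1+\log\Delta)/\xi)$ times. The inherited part of the $t$th queue is the union of the sets $T_{t-2^i}$ with $2^i<t-t^\circ$. So each $T_j$ is copied into at most one later queue, whose index has a higher lowest 1-bit. Each fresh entry therefore causes $O(\log m)$ extractions, and every edge is examined $\widetilde O(1/\varepsilon)$ times. $\square$

### A.3 Euclidean inputs

*Proof of Theorem 1.3.* Moving each optimal center to the nearest point of its cluster at most doubles every distance in that cluster. We may therefore restrict centers to input locations. A Johnson–Lindenstrauss map reduces the dimension to $O(\log n)$, with constant distortion on $X$, in time $\widetilde O(nD)$.

We build a spanner as in [16]. Fix $t\ge3$ and a radius $r$. Concatenating the hash functions of Andoni and Indyk [1] gives a random hash function, computable in time $n^{o(1)}$, with two properties:

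- points at distance at most $r$ collide with probability at least $n^{-4/t^2-o(1)}$;
- points at distance more than $tr$ collide with probability at most $n^{-4}$.

For each of the $O(1+\log\Delta)$ relevant powers of two $r$, draw $n^{4/t^2+o(1)}$ such functions. Join the distinct locations in each bucket by a star, with Euclidean edge lengths.

With high probability, every pair at distance in $(r/2,r]$ shares a bucket of diameter at most $tr$. The graph thus stretches distances by a factor of at most $4t$, and it never shrinks them.

For $t=3/\sqrt\varepsilon$, its size and construction time are $\widetilde O(n^{1+\varepsilon})$. Rescale so that the shortest edge has length 1, and apply Theorem 1.1 or Theorem 1.2. The resulting ratio is $O(t)$ for $k$-center and $k$-median, and $O(t^2)$ for $k$-means. $\square$
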